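# Minimax Rates for Online Experimental Design Under Fixed and Reusable Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test that compares two allocations of $m$ items must respect the buyers' budgets, and it often has to decide on each item as it arrives. Guo et al. (WWW 2023) introduced this problem, gave an online algorithm without an error guarantee, and proposed budgets that recover over time as future work. We determine how accurate online experiments can be, for bounded utilities and worst-case arrivals.

With fixed budgets and costs that may be as large as a budget, the minimax mean squared error for the total treatment effect is $\Theta(m^{3/2})$ online and $\Theta(m)$ offline. When each buyer has $k$ reusable rooms and each item occupies one room for a known period, the offline error is again $\Theta(m)$, but the online error is $\Theta(k\,m^{1+2^{-k}})$ for $k\le\log\log m$. We also find its order for all larger $k$. The lower bounds hold for every adaptive design and every estimator, and unbiased designs attain them. Independent sampling with throttling is polynomially worse for every fixed $k\ge2$.

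## 1 Introduction

Platforms use A/B tests to decide whether a new allocation algorithm should replace an old one. Budgets complicate such tests, because a mixture of two feasible allocations may overspend. Guo et al. [1] handle this by sampling items independently and *throttling* those that do not fit. Their online algorithm is motivated by random arrival orders, and in simulations it performs about as well as their offline design. They close by proposing budgets that grow or recover, such as rooms that become vacant again.

We ask how much accuracy an online experiment must lose when arrivals are arbitrary. Consider $m/2$ items, each of which exhausts a different buyer's budget under the old allocation. Then $m/2$ cheap items arrive, and the new allocation sends all of them to one of those buyers. Serving the expensive items with probability $r$ gives variance about $m/r$. With probability $r$, however, the buyer who matters later has no money left, which adds about $rm^2$ to the mean squared error (MSE). The best compromise is $m^{3/2}$. An offline design would simply protect that buyer.

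We prove that this compromise is optimal and then solve the reusable case. Below, utilities lie in $[0,1]$, and the two allocations disagree on at most $d$ items per buyer. Taking $d=m$ imposes no restriction. Our contributions are as follows.

- **Fixed budgets.** If no item costs more than a $1-\delta$ fraction of a budget, the online minimax MSE is $\Theta(m\min\{\sqrt d,\delta^{-1/2}\})$. With top-ups and unrestricted costs, it is $\Theta(m\sqrt d)$. Offline it is $\Theta(m)$.
- **Reusable budgets.** With $k$ rooms and unit costs, the online minimax MSE is, up to absolute constants,
$$m\cdot\frac{k\,d^{\,2^{-k}}}{1+(k-\log\log d)_+}.$$
Each additional room takes a square root of the polynomial loss, and $2\log\log d$ rooms recover the offline rate $\Theta(m)$.
- **Throttling.** In the same model, independent sampling that ignores the realized allocation, followed by sequential throttling, has MSE $\Omega(m\,d^{1/(k+1)}/k)$.
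- **Extensions.** When items arrive in order of their starting times, we find the exact exponents for stays of bounded length and for unequal costs.

## 2 Related Work

**Experiments under budgets.** Our model is that of [1], whose bias bound concerns random throttling in the offline setting. Liu et al. [2] split budgets between the arms, and Johari et al. [3] analyze bias in a stochastic market whose inventory recovers. Yamin et al. [4] use dependent rounding to meet a treatment budget. The closest later work is by Wang [5], who compares two matchings by randomizing along alternating paths. That design is unbiased, has variance $O(m)$ in our scaling, and extends to capacities. It takes both matchings as input in advance. We know of no earlier minimax lower bound for the online problem beyond the trivial $\Omega(m)$.

**Minimax design.** Kandiros, Harshaw and Sävje [6] bound the minimax risk through a conflict graph that is known before the experiment. Our one-room stage uses the priority rule of the Conflict Graph Design [7], and our offline baseline is a variant of that design with degree-dependent probabilities. The losses studied here arise because conflicts are revealed gradually.

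**Online algorithms.** The dilemma between one long job and many short ones is classical in interval scheduling [8]. Ryabchenko et al. [9] study regret when only a limited number of delayed observations can be tracked. Their constraint resembles our rooms, but the objective differs. Repeated squaring and $\log\log$ thresholds are familiar from balanced allocations [10] and batched bandits [11].

## 3 Model

Logarithms are to base 2. Implicit constants are absolute unless they carry a subscript.

### 3.1 Allocation Matrix and Objective

There are $m$ items and any number of buyers. Two allocation matrices $\mathbf W^0,\mathbf W^1$ each give every item to at most one buyer. An item given to nobody is *aborted*. The utility $u_{ij}\in[0,1]$ is fixed, and is observed only if item $i$ is given to buyer $j$. We estimate the total treatment effect
$$\tau=\sum_{i,j}(w^1_{ij}-w^0_{ij})u_{ij}.$$

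A *request* is a pair $e=(i,j)$ with $w^1_{ij}\ne w^0_{ij}$. With $y_e=(w^1_{ij}-w^0_{ij})u_{ij}$, we have $\tau=\sum_e y_e$. Each buyer has at most $d$ requests, where $4\le d\le m$.

Item $i$ costs buyer $j$ an amount $c_{ij}>0$. We consider two kinds of budget, and always assume that $\mathbf W^0$ and $\mathbf W^1$ each satisfy the budgets.

**Definition 3.1 (Fixed budget).** Buyer $j$ may spend at most $b_j$ in total. With *top-ups*, the spending on items $1,\dots,i$ is instead bounded by $b_j(i)$ for every $i$, where $b_j(\cdot)$ is nondecreasing.

**Definition 3.2 (Reusable budget).** Each item has a *stay*, which is a time interval $[t,t')$. At every time, the items of buyer $j$ whose stays contain that time may cost at most $b_j$ in total. The case $c_{ij}=1$, $b_j=k$ is called *$k$ rooms*. Arrivals are *chronological* if the stays have nondecreasing starting times. Other orders model advance booking.

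### 3.2 Experimental Design and Estimator

An *online design* knows $m$, $d$, the budgets, and the parameters of the instance class. When an item arrives, the design sees its costs, its stay, and its rows of $\mathbf W^0$ and $\mathbf W^1$. It then allocates or aborts the item irrevocably. It may use randomness and all past observations, and it must always satisfy the budgets. An *offline design* knows everything except the utilities from the start. The estimator $\hat\tau$ is any function of what the design has seen and done.

Instances are chosen before the experiment begins. For a class of instances, define
$$\mathcal R_{\rm on}=\inf_{\text{online design},\ \hat\tau}\ \sup_{\text{instance}}\ \mathbb E(\hat\tau-\tau)^2,$$
and define $\mathcal R_{\rm off}$ likewise. In every class below,
$$\mathcal R_{\rm on}\ge\mathcal R_{\rm off}\ge m/4.\tag{1}$$
To see this, give each item two private buyers, one per allocation, and let the utilities be independent fair bits. At least $m$ of these bits remain unobserved.

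## 4 Analysis of the Minimax Error

We first state the results and then describe the hard instances. All upper bounds use unbiased estimators. The proofs are in Appendix A.

### 4.1 Fixed Budgets

In the introductory example, one item can leave a buyer unable to afford anything else. The first theorem shows exactly how the loss fades as we move away from that situation.

**Theorem 4.1.** For fixed budgets with $c_{ij}\le(1-\delta)b_j$, where $0\le\delta<1$,
$$\mathcal R_{\rm on}=\Theta\big(m\min\{\sqrt d,\ \delta^{-1/2}\}\big).$$
With top-ups and unrestricted costs, $\mathcal R_{\rm on}=\Theta(m\sqrt d)$. In both cases $\mathcal R_{\rm off}=\Theta(m)$.

### 4.2 Reusable Budgets

When budgets recover, a polynomial loss persists even if each item takes only a small constant fraction of the budget.

**Theorem 4.2.** Let $\lambda=\log\log d$. For $k\ge1$ rooms, $\mathcal R_{\rm off}=\Theta(m)$ and
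$$\mathcal R_{\rm on}=\Theta\big(m\,\varphi(k,d)\big),\qquad \varphi(k,d)=\frac{k\,d^{\,2^{-k}}}{1+(k-\lambda)_+}.$$
The lower bound holds for chronological arrivals, and the upper bound holds for every arrival order.

Call a design *oblivious throttling* if it works as follows. It computes probabilities $x_{ij}$ deterministically from the arrivals so far, samples items independently with these probabilities, and serves a sampled item whenever it fits. The online algorithm of [1] has this form.

**Proposition 4.3.** For $k$ rooms, chronological arrivals and $d\ge k+1$, oblivious throttling has worst-case MSE $\Omega(m\,d^{1/(k+1)}/k)$ with any estimator.

The loss can also be expressed through the lengths of the stays.

**Theorem 4.4.** Consider $k$ rooms, chronological arrivals, stays with lengths in $[1,D]$, and $d=m\ge4D$. Then
$$\Omega\big(m\,D^{1/(2^{k+1}-2)}\big)\le\mathcal R_{\rm on}\le O\big(k\,m\,D^{1/(2^{k+1}-2)}\big).$$

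With unequal costs, the exponent is governed by the number of largest items that fit with some budget to spare.

**Theorem 4.5.** Consider reusable budgets, chronological arrivals, and $c_{ij}\le\alpha b_j$, where $0<\alpha\le1$. With $\kappa=\lceil1/\alpha\rceil-1$,
$$\mathcal R_{\rm on}=\Theta_\alpha\big(m\,d^{\,2^{-\kappa}}\big).$$

In particular, for $\alpha=1$ and $d=m$, the worst-case MSE for the average effect $\tau/m$ does not tend to zero.

### 4.3 Hard Instances

Suppose some rooms are occupied with probability $z$. To keep its error small, a design must continue to sample on that event, at a rate at least proportional to $z$. One more room is then occupied with probability proportional to $z^2$. The following instance repeats this step until no room is left.

**Definition 4.6 (Chain).** A chain has levels $h=0,\dots,K$, sizes $N_0\le\dots\le N_K$, and widths $q_h$ dividing $N_h$.

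- Level $h$ has $N_h/q_h$ consecutive time slots of equal length, presented in order. Each slot brings $q_h$ items whose stay is that slot. The chain starts at level 0.
- After each slot of a level $h<K$, the chain *descends* with probability $\eta_h=q_h/(2N_{h+1})$, independently of everything else. The rest of level $h$ is then cancelled, and the current slot is subdivided into the slots of level $h+1$.
- The chain ends when a level is completed without a descent.

Each item is a single request, and all requests are for the same buyer. Level $h$ splits into $q_h$ *tracks* of disjoint stays. Each track belongs to one allocation and is aborted by the other.

Each level independently draws $p$ uniformly from $[0,1]$, and then draws a Bernoulli$(p)$ bit for each of its items. The utility is the bit on a track of $\mathbf W^1$, and one minus the bit on a track of $\mathbf W^0$. All other utilities are zero.

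Arrivals in a chain are chronological. If $\sum_hq_h\le2k$, we can divide the tracks so that both allocations fit in $k$ rooms. Up to a known constant, $\tau$ is the sum of the bits. Every request's utility is marginally a fair bit, so knowing the marginal distributions, as in [1], does not help.

Fix a design. For a level on which $\nu$ items arrive, let $v$ be the posterior variance of the sum of its bits after the experiment. Put
$$V=\mathbb E\sum_{\text{levels}}(v+\nu).$$
Let $G$ be an event determined before level 0 begins. It is the sure event unless we say otherwise. Let $X_h$ count the served items in the slots from which the chain descended on levels $0,\dots,h-1$. Set $X_h=-\infty$ if $G$ fails or level $h$ is not reached. Define
$$z_h(\ell)=\frac{N_h}{N_0}\Pr(X_h\ge\ell).$$

**Lemma 4.7 (Squaring).** Suppose $V\le RN_0$ and $z_h(\ell)N_h\ge108R$. Then, with positive probability, an item of level $h$ is served while $X_h\ge\ell$. If $h<K$, then also
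$$\sum_{t>\ell}z_{h+1}(t)\ge\frac{q_h\,z_h(\ell)^2}{144R}.$$

**Lemma 4.8 (Thin chains).** Let $q_h=1$ and $N_h=L^{2^h}$ for an integer $L\ge2$. Suppose $\Pr(G)\ge1/2$ and $V\le L^2/288$. Then, with positive probability, $G$ holds and the design serves $K+1$ items with nested stays, one from each level.

**Lemma 4.9 (Repetition).** Suppose a chain always has at most $d/2$ items, and every online design has $V\ge RN_0$ on it. Then $\mathcal R_{\rm on}\ge Rm/30$. This remains true if the chain is preceded by an extra level of $N_0$ items, counted in its size and in $V$.

## 5 Optimal Designs

It is enough to treat one buyer, whose set of requests we call $A$.

**Definition 5.1 (Scheme).** A scheme gives each $e\in A$ a random weight $\omega_e\ge0$ with $\mathbb E\omega_e=1$, without looking at utilities. The requests with positive weight, called *served*, must satisfy the budget. The scheme has *factor* $R$ if $\operatorname{Var}(\sum_e\omega_ey_e)\le R|A|$ for all $y\in[-1,1]^A$.

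Run independent schemes for all buyers, and let an independent fair coin choose one of the two allocations for each item. Realize request $e$ if its scheme serves it and the coin chooses its allocation. Output $\hat\tau=2\sum_{e\text{ realized}}\omega_ey_e$.

**Proposition 5.2.** If all schemes have factor $R$, then $\hat\tau$ is unbiased and has variance at most $(6R+4)m$.

Our schemes are built from stages.

**Definition 5.3 (Stage).** A stage marks each request $e$ in its input $A$ independently with probability $r_e$. A rule that depends on the earlier marks declares $e$ *blocked* or unblocked. Let $\pi_e$ be the probability that $e$ is unblocked, given the input. Marked, unblocked requests are served. Each request has one of two types, fixed independently of the stage's marks.

- An *ordinary* request has weight $1/r_e$ if served, and is passed to the next stage if blocked.
- A *final* request has weight $1/(r_e\pi_e)$ if served, and is never passed on.

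In an *$s$-room stage*, $e$ is blocked if some point of its stay lies in the stays of $s$ earlier marked requests, served or not. Such a stage uses at most $s$ rooms. For $s=1$, $\pi_e$ is the product of $1-r_f$ over the earlier requests $f\in A$ that overlap $e$.

The error of a stage is $\Delta=\sum_{e\in A}(\omega_e+\mathbf 1\{e\text{ is passed on}\}-1)y_e$, where $\omega_e$ is the weight given in that stage.

**Lemma 5.4.** Suppose $\pi_e\ge1/2$ for all final requests. Let $H_f$ be the number of final requests whose blocking can depend on the mark of $f$. Given the input, $\mathbb E\Delta=0$ and
$$\mathbb E\Delta^2\le4\sum_{e}\frac1{r_e}+\min\Big\{8\sum_fr_fH_f^2,\ \ 4|A|\sum_{e\text{ final}}(1-\pi_e)\Big\}.$$

### 5.1 Offline Setting

An offline scheme can see which requests have many conflicts and mark them rarely.

**Proposition 5.5.** For $k$ rooms, there is an offline scheme with factor 32.

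### 5.2 Online Setting

We begin with a scheme for the last room, which cannot pass anything on.

**Lemma 5.6 (Closing scheme).** Suppose at most $d$ requests arrive in any order, and no point lies in more than $2k$ stays. There is an online scheme with factor $O(k\sqrt d)$ that serves pairwise disjoint stays.

The other rooms make it unlikely that a request reaches the last one. For $\Lambda\ge1$, put $\rho_h=\Lambda^{-2^{h-1}}$.

**Lemma 5.7 (Cascade).** Consider independently randomized stages $1,\dots,K$, where the last passes nothing on and may be any scheme. Suppose that, given its input $A_h$, stage $h$ passes on at most $\rho_h|A_h|/2$ requests in expectation. Suppose also that its error has conditional mean zero and conditional second moment at most $B|A_h|/\rho_h$. Then the combined scheme has factor $2B\Lambda$.

> **Algorithm 1: Online scheme for $k$ rooms**
>
> Set $K=\min\{k,\lceil\log\log d\rceil\}$, $s=k-K$ and $\Lambda=d^{2^{-K}}$. Send each arriving request through the following list, stopping as soon as it is not passed on.
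>
> 1. If $s\ge1$, an $s$-room stage with marking probability $s/(12k)$.
> 2. For $h=1,\dots,K-1$, a one-room stage with marking probability $\rho_h/(4k)$.
> 3. The closing scheme, in the remaining room.
>
> All requests are ordinary in steps 1 and 2.

The algorithm has explicit weights and runs in polynomial time. Unlike oblivious throttling, it lowers its sampling rate in response to its own earlier coin flips.

## 6 Conclusions

We determined the minimax MSE of online A/B tests, up to absolute constants, for fixed budgets and for reusable rooms. For fixed budgets, a large gap from the offline error requires items that nearly exhaust a budget. For reusable rooms, the gap is polynomial at every fixed capacity.

Our results concern worst-case arrivals, so they do not contradict the simulations in [1]. The designs also abort many items, which the MSE objective does not penalize directly. It would be useful to account for this lost revenue, to close the factor $k$ in Theorem 4.4, and to extend Theorem 4.5 to advance booking.

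## References

[1] Y. Guo, Y. Yuan, J. Zhang, Y. Kong, Z. Zhu, Z. Cai. Near-optimal experimental design under the budget constraint in online platforms. WWW 2023.

[2] M. Liu, J. Mao, K. Kang. Trustworthy and powerful online marketplace experimentation with budget-split design. KDD 2021.

[3] R. Johari, H. Li, I. Liskovich, G. Weintraub. Experimental design in two-sided platforms: An analysis of bias. *Management Science*, 2022.

[4] K. Yamin, E. Kennedy, B. Wilder. Dependent randomized rounding for budget constrained experimental design. arXiv:2506.12677.

[5] C. Wang. Experimental design for matching. arXiv:2601.21036.

[6] V. Kandiros, C. Harshaw, F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909.

[7] V. Kandiros, C. Pipis, C. Daskalakis, C. Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. Preprint, 2024.

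[8] R. Lipton, A. Tomkins. Online interval scheduling. SODA 1994.

[9] A. Ryabchenko, I. Attias, D. Roy. Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856.

[10] Y. Azar, A. Broder, A. Karlin, E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 1999.

[11] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[12] B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

## Appendix A: Omitted Proofs

### A.1 Lemmas for the Lower Bounds

The *transcript* consists of the arrivals, the descent coins, the design's random seed, and the observed bits. Arrivals are independent of the bits, and decisions depend only on bits already observed. Hence the likelihood factorizes, and the levels are independent given the transcript.

Consider a level with $\nu$ items, of which $S$ are served and $T$ of these show bit 1. Its parameter $p$ has posterior $\mathrm{Beta}(T+1,S-T+1)$. Let $\hat p$ be the posterior mean and $\gamma=\hat p(1-\hat p)\le1/4$. The beta-binomial variance formula gives
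$$v=\gamma\,\frac{(\nu-S)(\nu+2)}{S+3}.\tag{2}$$
In particular, $v\ge\nu^2/12$ when $S=0$.

Let $F$ be an event that is determined by the transcript, is independent of $p$, and on which the level has $N\ge1$ items. We claim that
$$\mathbb E[\mathbf 1_F(S+3)]\ge\frac{\Pr(F)^2N^2}{9V}.\tag{3}$$
On $F$, equation (2) gives
$$\frac{\gamma(N+2)(N+3)}{S+3}=v+\gamma(N+2)\le v+N,$$
so $\mathbb E[\mathbf 1_F\gamma/(S+3)]\le V/N^2$. Also $\sqrt\gamma\ge2\gamma\ge2\,\mathbb E[p(1-p)\mid\text{transcript}]$, so $\mathbb E[\mathbf 1_F\sqrt\gamma]\ge\Pr(F)/3$. Cauchy–Schwarz now gives (3).

**Proof of Lemma 4.7.** Write $z=z_h(\ell)$ and $E=\{X_h\ge\ell\}$. Let $F$ be the event that $E$ holds and level $h$ has no descent. Then $F$ is independent of that level's parameter. Since $\eta_hN_h/q_h\le1/2$ for $h<K$,
$$\Pr(F)\ge\frac{\Pr(E)}2=\frac{zN_0}{2N_h}.$$
Therefore $\Pr(F)N_h^2/(9V)\ge zN_h/(18R)\ge6$. By (3), the number $S$ of served items on level $h$ satisfies
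$$\mathbb E[\mathbf 1_ES]\ge\mathbb E[\mathbf 1_FS]\ge\frac{\Pr(F)^2N_h^2}{18V}\ge\frac{z^2N_0}{72R}>0.$$
This proves the first claim.

Each descent coin is independent of all decisions up to and including its slot. On $E$, a descent makes $X_{h+1}-\ell$ at least the number of items served in that slot. Summing over slots,
$$\sum_{t>\ell}\Pr(X_{h+1}\ge t)=\mathbb E(X_{h+1}-\ell)_+\ge\eta_h\,\mathbb E[\mathbf 1_ES].$$
Multiply by $N_{h+1}/N_0$ and use $\eta_hN_{h+1}=q_h/2$. ∎

**Proof of Lemma 4.8.** Take $R=L/288$. We show by induction that $z_h(h)\ge L^{1-2^h}/2$. For $h=0$, this is $\Pr(G)\ge1/2$. If it holds at $h$, then $z_h(h)N_h\ge L/2\ge108R$. Since $X_{h+1}\le h+1$, Lemma 4.7 gives
$$z_{h+1}(h+1)\ge 2z_h(h)^2/L\ge L^{1-2^{h+1}}/2.$$
At $h=K$, apply the first claim of Lemma 4.7. ∎

**Proof of Lemma 4.9.** Present independent chains one after another in time, on fresh buyers, until at least $m/2$ items have arrived. At most $m$ items are used. Pad the instance with items that both allocations abort. This distribution does not depend on the design.

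Given that level $h$ is reached, level $h+1$ is reached with probability at most $N_h/(2N_{h+1})$. So level $h$ contributes at most $2^{-h}N_0$ items in expectation. Even with the extra level, a chain has expected size at most $3N_0$.

Let $J$ be the number of chains. Whether a chain starts is determined by the past, so $m/2\le3N_0\,\mathbb EJ$. The bound $V\ge RN_0$ holds for each chain conditionally on the past. The worst-case MSE $Q$ of any design and estimator is at least the expected posterior variance of $\tau$. Hence
$$Q+m\ge\mathbb E\sum_{\text{all levels}}(v+\nu)\ge RN_0\,\mathbb EJ\ge Rm/6.$$
By (1), $Q+m\le5Q$. ∎

### A.2 Lemmas for the Upper Bounds

If no point lies in more than $2k$ stays of $A$, then
$$\#\{(s+1)\text{-subsets of }A\text{ with a common point}\}\le|A|\binom{2k-1}{s}.\tag{4}$$
Indeed, all members of such a subset contain the starting point of the member that starts last. In particular, at most $(2k-1)|A|$ pairs overlap.

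**Proof of Proposition 5.2.** Given the weights, $\hat\tau$ has mean $\sum_e\omega_ey_e$ and variance at most $2\sum_e\omega_e^2$, because an item has at most one request per allocation. Averaging the definition of the factor over independent random signs $y_e$ gives $\sum_{e\in A}\operatorname{Var}\omega_e\le R|A|$. Thus each buyer contributes at most $R|A|+2(R+1)|A|$ to the total variance. There are at most $2m$ requests. ∎

**Proof of Lemma 5.4.** Let $\xi_e$ indicate that $e$ is marked, and $U_e$ that it is unblocked. Put $a_e=1$ for ordinary requests and $a_e=1/\pi_e\le2$ for final ones. Then
$$\Delta=\sum_ey_ea_eU_e\Big(\frac{\xi_e}{r_e}-1\Big)+(Y-\mathbb EY),\qquad Y=\sum_{e\text{ final}}y_ea_eU_e.$$
The first sum has martingale increments with second moments at most $a_e^2\pi_e/r_e\le2/r_e$. Hence $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le4\sum_e1/r_e+2\operatorname{Var}Y$.

The Efron–Stein inequality [12] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. Changing $\xi_f$ changes $Y$ by at most $2H_f$, so $\operatorname{Var}Y\le4\sum_fr_fH_f^2$. Alternatively, Cauchy–Schwarz gives $\operatorname{Var}Y\le|A|\sum_{e\text{ final}}(1-\pi_e)/\pi_e$. ∎

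**Proof of Proposition 5.5.** Assign each allocation's requests to the $k$ rooms greedily by starting time, and treat the rooms independently. Let $A$ now denote the requests of one room. No point lies in more than two of their stays, so by (4) their overlap graph has $\sum_e\deg e\le2|A|$.

Run a one-room stage in order of decreasing degree, with all requests final and $r_e=1/(2\deg e+2)$. Every earlier neighbor $f$ of $e$ has $r_f\le r_e$, so $\pi_e\ge1/2$. Also $H_f\le\deg f$. Lemma 5.4 gives
$$\mathbb E\Delta^2\le8\sum_e(\deg e+1)+4\sum_e\deg e\le32|A|.\qquad∎$$

**Proof of Lemma 5.6.** Put $r=1/(4k\sqrt d)$ and $\epsilon=1/(2\sqrt d)$. Call a request *heavy* if it overlaps more than $1/(2r)$ earlier requests, and *light* otherwise. By (4), at most $|A|/\sqrt d\le\sqrt d$ requests are heavy. Choose one of two modes in advance.

- With probability $\epsilon$, draw $t$ uniformly from $\{1,\dots,\lceil\sqrt d\rceil\}$. Serve only the $t$-th heavy request, if it arrives, with weight $\lceil\sqrt d\rceil/\epsilon\le4d$.
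- Otherwise, run a one-room stage on the light requests, all final, with marking probability $r$. Divide its weights by $1-\epsilon$.

Every weight has mean 1. The heavy part of $\sum_e\omega_ey_e$ has second moment at most $4\sqrt d|A|$.

In the stage, $\pi_e\ge1/2$, $H_f\le d$ and $\sum_fH_f\le2k|A|$. So $\mathbb E\Delta^2\le(16k+4)\sqrt d|A|$. The light part has variance at most
$$\frac{\mathbb E\Delta^2+\epsilon|A|^2}{1-\epsilon}=O(k\sqrt d|A|).$$
The total variance is at most twice the sum of the two variances. ∎

**Proof of Lemma 5.7.** The total error telescopes to $\sum_h\Delta_h$. The input of a stage depends only on earlier stages, so the $\Delta_h$ are martingale differences. Moreover,
$$\mathbb E|A_h|\le2^{1-h}\rho_1\cdots\rho_{h-1}|A_1|=2^{1-h}\Lambda\rho_h|A_1|.$$
Hence $\sum_h\mathbb E\Delta_h^2\le2B\Lambda|A_1|$. ∎

### A.3 Proof of Theorem 4.1

**Lower bound.** Let $L=\lfloor\frac12\min\{\sqrt d,\delta^{-1/2}\}\rfloor$. If $L<2$, use (1). Otherwise take a thin chain with $K=1$, and replace its stays by costs as follows.

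All budgets are 1. Each level-0 item is a request of $\mathbf W^0$ for a fresh buyer, at cost $1-\delta$. After a descent, the $L^2$ items of level 1 are requests of $\mathbf W^1$ for the most recent buyer, each at cost $L^{-2}\in(\delta,1-\delta]$.

Both allocations are feasible, and the chain has at most $2L^2\le d/2$ items. No design can serve both the item at which the chain descended and an item of level 1. The proofs in A.1 use only the arrival process and the bits, so they apply unchanged. Lemma 4.8 gives $V>L^2/288$, and Lemma 4.9 gives $\mathcal R_{\rm on}=\Omega(mL)$. The case $\delta=0$ also gives the lower bound with top-ups.

**Upper bound $O(m\sqrt d)$ and the offline bound.** For each allocation separately, lay the buyer's requests end to end from 0, in arrival order, as half-open intervals whose lengths are their costs. No point lies in more than two intervals. Those from items $1,\dots,i$ lie in $[0,b_j(i))$, so every disjoint subfamily satisfies the budget, even with top-ups. Treat these intervals as stays and apply Lemma 5.6 or Proposition 5.5 with $k=1$, followed by Proposition 5.2.

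**Upper bound $O(m/\sqrt\delta)$.** Scale the budget to 1, so that all requests together cost at most 2. We may assume $0<\delta\le1/2$.

For requests costing at most $\beta/4$, define the scheme $\mathrm{Strata}(\beta)$ as follows. For $\ell\ge2$, class $\ell$ contains the costs in $(\beta2^{-\ell-1},\beta2^{-\ell}]$. Split each class into consecutive groups of $T=\lceil8/\beta\rceil$ requests. In each group, independently choose a uniform position in advance, and serve that request with weight $T$ if it arrives. This scheme has factor $T$. If class $\ell$ has $n_\ell$ requests, the spending is at most
$$\sum_{\ell\ge2}(n_\ell/T+1)\beta2^{-\ell}\le4/T+\beta/2\le\beta.$$

Next we define a *base scheme* for requests costing at most $1/2$. Fewer than 16 of them cost more than $1/8$. Treat these as one group with $T=16$, and run $\mathrm{Strata}(1/2)$ on the rest. This scheme spends at most 1 and has factor 16.

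Finally, call a request *large* if it costs more than $1/2$, *tiny* if it costs at most $\delta/4$, and *medium* otherwise. There are at most two large requests and at most $8/\delta$ medium ones. Put $\epsilon=\sqrt\delta/2$.

- With probability $\epsilon$, serve the first or second large request, chosen uniformly, with weight $2/\epsilon$. Also run $\mathrm{Strata}(\delta)$ on the tiny requests.
- Otherwise, run the base scheme and divide the medium weights by $1-\epsilon$.

Both modes are feasible, and every weight has mean 1. Tiny weights have mean 1 within each mode. The large, tiny and medium parts have variances at most
$$\frac2\epsilon|A|,\qquad\big(16+\epsilon\lceil8/\delta\rceil\big)|A|,\qquad\Big(32+\frac{16\epsilon}\delta\Big)|A|,$$
respectively. Each is $O(|A|/\sqrt\delta)$. Apply Proposition 5.2. ∎

### A.4 Proof of Theorem 4.2

The offline claim follows from (1) and Propositions 5.2 and 5.5.

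**Upper bound.** Consider Algorithm 1. By (4), stage $h$ of step 2 passes on at most $2k|A_h|\cdot\rho_h/(4k)=\rho_h|A_h|/2$ requests in expectation. Its error has second moment at most $16k|A_h|/\rho_h$. Since $\rho_K=d^{-1/2}$, the closing scheme has factor $O(k/\rho_K)$. By Lemma 5.7, steps 2 and 3 together have factor $O(k\Lambda)$. If $s=0$, this is $O(\varphi(k,d))$.

If $s\ge1$, then $\Lambda\le2$. The error of step 1 has second moment at most $48k|A|/s$. By (4), the expected fraction of requests that it passes on is at most
$$\binom{2k-1}s\Big(\frac s{12k}\Big)^s\le(\mathrm e/6)^s\le2^{-s}.$$
The factor is therefore $O(k/s+k2^{-s})=O(\varphi(k,d))$, because $1+k-\lambda<s+2$. Apply Proposition 5.2.

**Lower bound.** If $\lambda<3$ or $k>2\lambda$, then $\varphi=O(1)$ and (1) suffices. Otherwise, redefine
$$K=\min\{k,\lfloor\lambda\rfloor-2\},\qquad s=k-K,\qquad\Lambda=d^{2^{-K}}\ge16,\qquad R=\frac{2^{-18}k\Lambda}{s+1}.$$
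Since $\Lambda\ge d^{2^{-k}}$ and $s+1\le(k-\lambda)_++4$, we have $R=\Omega(\varphi(k,d))$.

*The chain.* Let $N$ be the largest power of two with $2(K+1)N\le d$, and let $k'$ be the largest power of two that is at most $k$. Set $N_h=N$ for all $h$. Set $q_h=\max\{1,k'2^{-h-1}\}$ for $h<K$, and $q_K=1$.

Each $q_h$ is a power of two with $q_h\le\lambda\le d/(4\lambda)\le N$, so it divides $N$. Also $\sum_{h<K}q_h<K+k$, so $\sum_hq_h\le2k$. The chain has at most $d/2$ items. By Lemma 4.9, it suffices to derive a contradiction from $V\le RN$.

*Thresholds.* A design may fill several rooms in one slot, so we track all occupancies together. Put $\theta_g=4^g\Lambda^{1-2^g}$ for $g\ge0$. Then $\theta_0=1$ and $\theta_{g+1}\le\theta_g/4$, so
$$\sum_{t>g}\theta_t<2\theta_{g+1}.\tag{5}$$
For $g\le K$, using $k/(s+1)\le K$,
$$\theta_gN\ge\theta_KN\ge\frac{4^K\Lambda}{4(K+1)}\ge\frac{(K+1)\Lambda}4\ge108R.\tag{6}$$
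Suppose that $h<K$, $h\le g\le K$ and $z_h(\ell)\ge\theta_g$. Since $q_h\ge k2^{-g-2}$, Lemma 4.7 gives
$$\sum_{t>\ell}z_{h+1}(t)\ge\frac{2^{18}(s+1)}{576}\,8^g\Lambda^{1-2^{g+1}}\ge64(s+1)\theta_{g+1}.\tag{7}$$

*Induction.* We claim that for each $h=1,\dots,K$, there is $g\ge h$ with $z_h(s+g)\ge\theta_g$. Any such $g$ is at most $K$, because the stays counted by $X_h$ share a point and so $X_h\le k$.

For $h=1$, apply (7) to $z_0(0)=\theta_0$. If $s\ge1$, then $K>\lambda-3$, so $\Lambda<256$ and $\theta_1>1/64$. As $z_1(t)\le1$, the terms $1\le t\le s$ contribute at most $64s\theta_1$. For every $s\ge0$, therefore, $\sum_{t>s}z_1(t)\ge64\theta_1$. By (5), some $g\ge1$ has $z_1(s+g)\ge\theta_g$.

If the claim holds at $h<K$ with index $g$, then (7) and (5) give an index $g'>g$ with $z_{h+1}(s+g')\ge\theta_{g'}$. This proves the claim.

At $h=K$ we obtain $z_K(k)\ge\theta_K$. By (6) and Lemma 4.7, the design sometimes serves an item while all $k$ rooms are occupied. This is a contradiction. ∎

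### A.5 Proof of Proposition 4.3

Put $N=\lfloor d/(k+1)\rfloor$ and $R=N^{1/(k+1)}$. Present $\lfloor m/d\rfloor$ chains on fresh buyers, with $K=k$, $q_h=1$ and $N_h=N$, and pad to $m$ items. Instead of using descent coins, descend at the first slot whose sampling probability is at least $1/R$. These probabilities depend only on arrivals, so this defines a fixed arrival sequence.

If a chain ends on a level $h<k$, that level has $\mathbb ES\le N/R$. Applying (3) to the sure event gives $V\ge NR/36$.

Otherwise, with probability at least $R^{-k}$, all $k$ items at which the chain descended are sampled. They all fit, and then no item of level $k$ can be served. By (2), $V\ge R^{-k}N^2/12=NR/12$.

As in Lemma 4.9, the worst-case MSE $Q$ satisfies
$$5Q\ge Q+m\ge\lfloor m/d\rfloor NR/36=\Omega(m\,d^{1/(k+1)}/k).\qquad∎$$

### A.6 Proof of Theorem 4.4

Put $\Lambda=D^{1/(2^{k+1}-2)}$.

**Lower bound.** Let $L=\lfloor\Lambda\rfloor$, and use (1) if $L<2$. Otherwise take a thin chain with $K=k$ whose last level has slots of length 1. The longest stay has length $N_1\cdots N_k=L^{2^{k+1}-2}\le D$. There are $k+1\le2k$ tracks and at most $2L^{2^k}\le m/2$ items. Serving $k+1$ nested stays is infeasible, so Lemmas 4.8 and 4.9 give $\Omega(mL)$.

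**Upper bound.** Define $D_1=D$ and $D_{h+1}=\rho_h^2D_h$, so that $D_{k+1}=1$. Use $k$ one-room stages with marking probabilities $\rho_h/(4k)$. In stage $h$, a request is final if its length is at least $D_{h+1}$. Thus all inputs of stage $h$ have length at most $D_h$, and all inputs of stage $k$ are final.

Arrivals are chronological, so a request overlaps fewer than $2k$ earlier ones. It is blocked with probability at most $\rho_h/2\le1/2$.

Fix $f\in A_h$, and place $\lceil\rho_h^{-2}\rceil+1$ points at spacing $D_{h+1}$ from its start. Every later final request that overlaps $f$ contains one of these points. Hence $H_f\le6k\rho_h^{-2}$. Since $\sum_fH_f\le2k|A_h|$, Lemma 5.4 bounds the second moment of the error by $40k|A_h|/\rho_h$. Apply Lemma 5.7 and Proposition 5.2. ∎

### A.7 Proof of Theorem 4.5

Scale the budgets to 1.

**Lower bound.** Let $L=\lfloor(d/6)^{2^{-\kappa}}\rfloor$, and use (1) if $L<2$. Otherwise take a thin chain with $K=\kappa$ and all costs equal to $\alpha$.

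If $1/\alpha$ is not an integer, exactly $\kappa\ge1$ such items fit at once. The two allocations can hold the $\kappa+1$ tracks, and Lemma 4.8 gives $V>L^2/288$.

If $1/\alpha=\kappa+1$, precede the chain by an extra level of $L$ items with its own parameter $p$. Each of these items costs $\alpha/L$ and stays throughout the chain. The extra level counts as one track, and $\kappa+2\le2(\kappa+1)$, so the tracks can be divided feasibly.

Let $G$ be the event that some extra item is served. If $V\le L^2/288$, then (2) gives $\Pr(G)\ge23/24$. By Lemma 4.8, the design sometimes serves an extra item together with $\kappa+1$ nested items of total cost 1. This is infeasible, so again $V>L^2/288$.

In both cases there are at most $3L^{2^\kappa}\le d/2$ items, and Lemma 4.9 gives $\Omega(mL)$.

**Upper bound.** If $\kappa=0$, let each buyer serve all requests of one uniformly chosen allocation with weight 2. This scheme has factor $d$.

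Otherwise put $\sigma=1/\kappa-\alpha>0$ and $\Lambda=d^{2^{-\kappa}}$. Use $\kappa$ stages with marking probabilities $\sigma\rho_h/4$. A request is blocked if the earlier marked requests of that stage whose stays contain its start cost more than $\sigma$ in total. With chronological arrivals, each stage uses at most $\sigma+\alpha=1/\kappa$ of the budget at any time.

The requests covering any point cost at most 2 in total. By Markov's inequality, a request is blocked in stage $h$ with probability at most $\rho_h/2$. Make all requests final in the last stage and ordinary in the others. Since $\rho_\kappa^2=1/d$, the second bound in Lemma 5.4 gives second moment at most $(16/\sigma+2)|A_h|/\rho_h$ in every stage. Apply Lemma 5.7 and Proposition 5.2. ∎
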